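# Undecidability and the Sharpness of Dominance for Solutions of Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic linear programs with simple recourse whose data are rational affine functions of one uniform random variable. No algorithm decides whether the exact solutions of the empirical programs converge in distribution. This remains true, after normalization by $\sqrt n$, for programs with a unique solution and quadratic growth. If deterministic second-order cone constraints are admitted, Pflug's dominance theorem has a converse: for one fixed program with a segment of solutions, every dominated law on nonempty closed convex sets is a cluster point of the laws of the empirical argmin. In this conic class, every algorithm for asymptotic confidence regions is, for some program, as conservative as the dominance bound although the empirical solutions converge to a point.

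## 1 Introduction.

Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[0,1]$. We study the convex stochastic program

$$(\mathcal P)\ \Big\|\quad Z(x)=E\,H(x,\xi)=\min!,\qquad x\in S\subseteq\mathbb R^m,$$

with the integrand

$$H(x,\xi)=c(x)+\sum_{j=1}^J\big(a_j(x)-\xi\, b_j(x)\big)^+,$$

where $c,a_j,b_j$ are affine functions with rational coefficients. This is a two-stage program with simple recourse and a random technology matrix. Its empirical version is

$$(\mathcal P_n)\ \Big\|\quad Z_n(x)=\frac1n\sum_{i=1}^nH(x,\xi_i)=\min!,\qquad x\in S.$$

**1.1 Definition.** Let $S$ be nonempty and compact. The program is *linear* if $S$ is given by finitely many rational linear inequalities. It is *conic* if finitely many constraints $\sqrt{x_i^2+x_j^2}\le x_k$ are allowed in addition.

Write $A=\operatorname{argmin}Z$ and $A_n=\operatorname{argmin}Z_n$, and let $P_n$ be the law of $A_n$. Convergence of sets refers to the Hausdorff metric, which induces the Painlevé–Kuratowski topology on the nonempty closed subsets of $S$.

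Pflug [10] asked how $A_n$ is related to $A$, and proved that the law of $A$ *asymptotically dominates* $(P_n)$. Here $A$ is deterministic, and a law is dominated exactly if it is concentrated on subsets of $A$. His theorem says that all cluster points of $(P_n)$ have this property. Consequently every open set containing $A$ is an asymptotic confidence set for $A_n$. This one-sided theory was developed further by Ferger [4] and Vogel [13].

Limit laws for the solutions are known under second-order conditions which make a limit problem uniquely solvable; see King and Rockafellar [7], Shapiro [12] and Brunel [1]. In dimension one, Ferger [5] gives necessary and sufficient conditions that extend Smirnov's theory of quantiles. One might expect a complete theory for the programs of Definition 1.1. Their objective $Z$ is piecewise rational, so that $A$ can be computed, and uniqueness and quadratic growth can be tested, by quantifier elimination.

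**Question.** For which programs do the empirical solutions have a limit law? Are the cluster points of $(P_n)$ restricted by anything beyond dominance and convexity?

The first part has no effective answer. Call a polynomial with integer coefficients *solvable* if it has a zero with coordinates in $\mathbb N=\{0,1,\dots\}$.

**1.2 Theorem.** *From every polynomial $f$ with integer coefficients one can compute two linear programs with the following properties.*

*(a) In the first program $A$ is a segment. If $f$ is not solvable, $A_n$ converges in probability to an endpoint of $A$. If $f$ is solvable, $A_n$ does not converge in distribution.*

*(b) In the second program $A=\{x^*\}$, and $Z(x)-Z(x^*)\ge c_0\|x-x^*\|^2$ on $S$ for some $c_0>0$. Let $x_n\in A_n$ be measurable. Then $\sqrt n(x_n-x^*)$ is bounded in probability. If $f$ is not solvable, this sequence converges in distribution, and its first coordinate has the limit $N(0,1/4)$. If $f$ is solvable, its first coordinate does not converge in distribution.*

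We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [8] in the following form. From an algorithm enumerating a set $W\subseteq\mathbb N^l$ one can compute an integer polynomial $f$ such that $y\in W$ iff $f(y,y')=0$ for some tuple $y'$ of natural numbers.

In particular, the unsolvable polynomials cannot be enumerated. By Theorem 1.2, the existence of a limit law is therefore undecidable, and every algorithmically verifiable sufficient condition misses some linear program that has one. Since the Riemann hypothesis is equivalent to the unsolvability of a particular polynomial [2], it is also equivalent to the asymptotic normality of one coordinate of the empirical solution of a particular linear program.

For the second part of the question, call a law of a random closed interval in $[0,1]$ *rational* if it has finite support, rational weights and rational endpoints. Points count as intervals.

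**1.3 Theorem.** *From an algorithm enumerating a set $\mathcal R$ of rational laws, possibly empty, one can compute a conic program and a rational affine bijection of $[0,1]$ onto $A$. Under this identification, the set of cluster points of $(P_n)$ is exactly the weak closure of $\mathcal R\cup\{\delta_{\{0\}}\}$.*

**1.4 Corollary.** *There is a conic program, with $A$ a nondegenerate segment, for which the cluster points of $(P_n)$ are exactly the laws on nonempty closed convex sets that are dominated by the law of $A$.*

**1.5 Corollary.** *Suppose that an algorithm assigns to every conic program a finite union $D$ of open rational boxes with $\liminf_nP(A_n\subseteq D)>0$. Then there is a conic program for which $A$ is a nondegenerate segment and $A_n$ converges in probability to one point, but the closure of $D$ contains all of $A$.*

These statements concern exact minimizers, and the programs constructed are very large and degenerate. We do not know whether Theorem 1.3 holds for linear programs.

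The source of the arithmetic is that the slopes of $u\mapsto\frac1n\sum(u-\xi_i)^+$ are multiples of $1/n$. Its conjugate, the empirical absolute Lorenz curve (cf. [9]), approximates a parabola but has its kinks exactly on a lattice. The parabola lets us multiply, and the kinks let us recognize integers.

Some ingredients are borrowed. Jeroslow [6] applied the DPRM theorem to quadratically constrained programs with explicit integer variables. Richardson [11] tested integrality by a periodic function, with a tolerance depending on the size of the argument. The simulation of circuits by linear programs is familiar from complexity theory [3]. Section 2 shows how sampling makes such a simulation possible in one fixed convex program, and Section 3 deduces the results above.

## 2 Programs generated by formulas.

Let $\xi_{(1)}<\dots<\xi_{(n)}$ be the order statistics. Suppressing the index $n$, put

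$$\eta=\frac1n\sum_i\xi_i-\frac12,\qquad \varphi(u,t)=\frac1n\sum_i(u-t\xi_i)^+,\qquad L(y)=\max_{0\le u\le1}\big(uy-\varphi(u,1)\big).$$

The function $L$ is convex, nondecreasing and 1-Lipschitz. It vanishes on $(-\infty,0]$ and has slope $\xi_{(k)}$ on $[(k-1)/n,k/n]$. We write $L^r$ for its $r$-fold iterate.

The case $n=\infty$ means that averages are replaced by expectations. Then $\eta=0$, $\varphi(u,1)=u^2/2$ and $L(y)=y^2/2$ on $[0,1]$, and $Z_\infty=Z$, $A_\infty=A$. In all cases Fenchel's inequality gives

$$tL(y)+\varphi(u,t)-uy\ge0\qquad(0\le u\le t),\tag{1}$$

with equality iff $u\in t\,\partial L(y)$.

**2.1 Definition.** A *formula* $\Phi$ in real variables $g=(g_j)$ is a finite expression tree. Its inner nodes are sums of two arguments, maxima of two arguments, or applications of $L$. Its leaves are either rational affine functions of $(g,\eta)$, or Euclidean norms $\|\ell(g)\|$ with $\ell$ rational, affine and $\mathbb R^2$-valued. The subformula at a node $v$ is denoted by $\Phi_v$.

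A *flow* $x$ assigns a number $t_v\ge0$ to every node, with $t_{\rm root}=1$, subject to these rules:

- both children of a sum node $v$ receive $t_v$;
- the numbers at the children of a maximum node $v$ add up to $t_v$;
- the child of an $L$-node $v$ receives at most $t_v$;
- a norm leaf $v$ carries in addition a vector $s_v\in\mathbb R^2$ with $\|s_v\|\le t_v$.

Every formula is convex in $g$, with a Lipschitz constant independent of $n$ and of the sample. Absolute values of affine functions and positive parts of formulas are formulas. The flows form a compact convex set, and all coordinates below a node $v$ are bounded in modulus by $t_v$.

Define rational linear maps $\Gamma,\alpha,\beta$ of the flow by

$$\sum_{\text{affine leaves}}t_v\Phi_v(g)+\sum_{\text{norm leaves}}\langle s_v,\ell_v(g)\rangle=\langle\Gamma(x),g\rangle+\alpha(x)+\beta(x)\eta .$$

Denote the children of $v$ by $v',v''$. The *program generated by* $\Phi$ has

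$$S=\{\text{flows }x:\Gamma(x)=0\},\qquad H(x,\xi)=\sum_{L\text{-nodes}}(t_{v'}-\xi t_v)^+-\alpha(x)-\beta(x)\big(\xi-\tfrac12\big).$$

If the integer $K$ bounds $|\beta|$ on the flows, then $-\xi\beta=(K-\xi\beta)^+-K$. Hence, provided $S\neq\emptyset$, this is a conic program. It is linear if there are no norm leaves.

For a flow $x$ and a point $g$, define the *gap* at a maximum node, an $L$-node and a norm leaf, respectively, as

$$t_v\Phi_v-t_{v'}\Phi_{v'}-t_{v''}\Phi_{v''},\qquad t_vL(\Phi_{v'})+\varphi(t_{v'},t_v)-t_{v'}\Phi_{v'},\qquad t_v\|\ell_v\|-\langle s_v,\ell_v\rangle .$$

All gaps are nonnegative. We call $x$ *tight at* $g$ if they all vanish. A tight flow sends mass only to maximal arguments of a maximum, and satisfies $t_{v'}\in t_v\,\partial L(\Phi_{v'}(g))$ at $L$-nodes. Tight flows exist for every $g$, since they can be built downwards from the root.

**2.2 Lemma.** *Let $n\le\infty$.*

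*(i) $\partial\Phi(g)=\{\Gamma(x):x\text{ is tight at }g\}$.*

*(ii) For $x\in S$, the sum of the gaps equals $Z_n(x)+\Phi(g)$. Hence, if some $x\in S$ is tight at $g$, then $A_n=\{x\in S:x\text{ is tight at }g\}$.*

**Proof.** The sum of the gaps telescopes to $\Phi(g)-\Lambda(x,g)$, where

$$\Lambda(x,g)=\langle\Gamma(x),g\rangle+\alpha(x)+\beta(x)\eta-\sum_{L\text{-nodes}}\varphi(t_{v'},t_v).$$

On $S$ we have $\Lambda=-Z_n$, which proves (ii). Moreover $\Phi(g)=\max_x\Lambda(x,g)$, and the maximizers are the tight flows. By Danskin's formula, $\partial\Phi(g)$ is the convex hull of their images under $\Gamma$. These images already form a convex set, since $\Lambda$ is concave in $x$ and $\Gamma$ is linear. □

Let $E_n$ be the event that

- all $n+1$ spacings of the sample in $[0,1]$ are at least $n^{-3}$,
- $\xi_{(k)}\le n^{-1/4}$ for $k=\lfloor n^{2/3}\rfloor+1$,
- $n^{-2/3}\le|\eta|\le n^{-2/5}$.

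A union bound, Markov's inequality and the central limit theorem show that $P(E_n)\to1$. On $E_n$, for $0\le y\le n^{-1/3}$,

$$n^{-3r}y\le L^r(y)\le n^{-r/4}y,\qquad n^{-3r}\le (L^r)'_+(y)\le n^{-r/4}.\tag{2}$$

We also use the standard fact that, for every fixed $M$,

$$\max_{k\le M\sqrt n}|\xi_{(k)}-k/n|=o_P(n^{-1/2}).\tag{3}$$

A *gate* consists of a formula $C$ in a new variable $g$ and earlier variables, and a rational affine function $B$ of the earlier variables. Given values for the earlier variables, its *output* is the point of the interval $I=\operatorname{argmin}_gC$ nearest to $B$. The gate has *slope* $\lambda$ if $C-\min C\ge\lambda\operatorname{dist}(g,I)$ for all $g$.

We use five kinds of gates. In the table, $\Psi$ is a formula and $y,a,b$ are rational affine functions, all in the earlier variables. The last two columns are valid on $E_n$.

| Gate | $C$ | $B$ | Output | Slope |
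|---|---|---|---|---|
| (P) | $(\Psi-g)^+$ | $0$ | $\Psi^+$ | $1$ |
| (D), $0\le y\le\frac12$ | $L(y+g)+L(y-g)$ | $y$ | $\operatorname{dist}(y,\mathbb Z/n)$ | $n^{-3}$ |
| (U), $y\ge\frac1{2n}$ | $L(\frac12+g)+L(\frac12-g)$ | $y$ | $\operatorname{dist}(\frac12,\mathbb Z/n)$ | $n^{-3}$ |
| (Q), $b>0$ | $(\lVert(2a,g-b)\rVert-g-b)^+$ | $0$ | $a^2/b$ | $2b^2/(a^2+b^2)$ |
| (R), $a,b>0$ | $(\lVert(2g,a-b)\rVert-a-b)^+$ | $a+b$ | $\sqrt{ab}$ | $4\sqrt{ab}/(a+b)$ |

To verify (D), let $d=\operatorname{dist}(y,\mathbb Z/n)$, so that $d\le y$. The function $L$ is affine on $[y-d,y+d]$ and has a kink of size at least $n^{-3}$ at an endpoint of this interval. Thus $I=[-d,d]$, with the stated slope. The same argument applies to (U). For (Q) and (R), the zero sets of $C$ are $[a^2/b,\infty)$ and $[-\sqrt{ab},\sqrt{ab}]$. The slopes follow by convexity from the derivatives at their endpoints.

**2.3 Definition.** A *circuit* is a list of such gates $(C_j,B_j)$, with new variables $g_j$, $1\le j\le p$, subject to two requirements.

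1. The first gate is (P) with $\Psi=|\eta|$, the second is (U) with $y=g_1$, and no other gate is of kind (U).
2. For $n=\infty$ and $g=0$, all $B_j$ vanish, and so do all $C_j$ with $j\ne2$.

The successive outputs form the *run* $g^\circ$. The run is *regular* if $E_n$ occurs, the side conditions in the table hold, all gates have slope at least $n^{-5}$, and the numbers $g_j^\circ$, $B_j(g^\circ)$ and, for $j\ne2$, $C_j(g^\circ)$ lie in $[0,n^{-1/3}]$.

On $E_n$ we have $g_1^\circ=|\eta|$ and

$$g_2^\circ=\frac{\varepsilon}{2n},\qquad\text{where }\varepsilon=1\text{ for odd }n\text{ and }\varepsilon=0\text{ for even }n.$$

Put $r_i=40^i$, and associate with a circuit the formula

$$\Phi^0=C_2+\sum_{j\ne2}L^{r_{2j-1}}(C_j)+\sum_{j}L^{r_{2j}}(|g_j-B_j|).$$

The tree of $\Phi^0$ does not depend on $n$. Nevertheless, by (2), its terms have effective weights separated by powers of $n$.

**2.4 Lemma.** *For all large $n$ and every regular run, $\partial\Phi^0(g^\circ)$ contains the cube $[-\delta_n,\delta_n]^p$, where $\delta_n=\frac12n^{-3r_{2p}}$.*

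**Proof.** Let $w_i$ be the right derivative of $L^{r_i}$ at the value which its argument in $\Phi^0$ takes at $g^\circ$, except that $w_3=1$. Put

$$D_j=w_{2j-1}C_j+w_{2j}|g_j-B_j|.$$

By convexity of the iterates of $L$, we have $\Phi^0(g)-\Phi^0(g^\circ)\ge\sum_j(D_j(g)-D_j(g^\circ))$. Therefore $\sum_j\partial D_j(g^\circ)\subseteq\partial\Phi^0(g^\circ)$.

Fix the variables before $g_j$ at their values in the run. Since $g_j^\circ$ is the projection of $B_j$ onto an interval $I_j$,

$$|g_j-B_j|\ge|g_j^\circ-B_j|+|g_j-g_j^\circ|-2\operatorname{dist}(g_j,I_j).$$

By (2), $w_{2j}\le n^{-7}w_{2j-1}$, so $2w_{2j}\le n^{-5}w_{2j-1}$. The slope condition now shows that changing $g_j$ alone increases $D_j$ by at least $w_{2j}|g_j-g_j^\circ|$. By the Hahn–Banach theorem, every number in $[-w_{2j},w_{2j}]$ is the $j$-th component of a subgradient of $D_j$ at $g^\circ$.

For $i<j$, the $j$-th component of a subgradient of $D_i$ is zero. For $i>j$, its modulus is at most

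$$Kn^{-r_{2i-1}/4}\le Kn^{-7}w_{2j},$$

where $K$ depends only on the circuit. This includes $i=2$, because $C_2$ does not involve $g_1$.

Given $v\in[-\delta_n,\delta_n]^p$, choose subgradients of $D_p,D_{p-1},\dots,D_1$ in this order. At step $j$, the $j$-th component needed to make the total equal to $v_j$ has modulus at most $\delta_n+pKn^{-7}w_{2j}\le w_{2j}$. It is therefore available. □

We next make the run visible in the solution of a program. Let $\Theta_1,\Theta_0$ be formulas in $g_1,\dots,g_p$ and one more variable $g_0$, both vanishing for $n=\infty$ and $g=0$. Put $g_0^\circ=0$, $R=r_{2p+1}$, and

$$\Omega=\max\big(L^R(\Theta_1),L^R(\Theta_0)\big).$$

Let $z$ denote the flow into the first argument of this maximum. Let $J_n$ be the set of values of $z$ among those flows on $\Omega$ which are tight at $g^\circ$ and for which the $g_0$-component of $\Gamma$ is zero. We assume:

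**(A)** With probability tending to one, the run is regular, $\Theta_0(g^\circ),\Theta_1(g^\circ)\in[0,n^{-1/3}]$, and $J_n\ne\emptyset$.

Call a coordinate of a flow on $\Phi^0+\Omega$ *inner* if it lies strictly below the top node of one of the chains $L^{r_i}$, $L^R$. The other coordinates are constants equal to $1$, the numbers $z$ and $1-z$, and the flows $u_\pm$ into the leaves $\frac12\pm g_2$ of $C_2$. Let $x(z)$ be the flow with the given $z$, with $u_\pm=\frac12$, and with all inner coordinates zero.

**2.5 Theorem.** *The program generated by $\Phi^0+\Omega$ has $A=\{x(z):0\le z\le1\}$. Under (A), the Hausdorff distance between $A_n$ and $x(J_n)$ tends to zero in probability.*

**Proof.** Take $n=\infty$ and $g=0$. The arguments of all chains vanish, and $\partial L(0)=\{0\}$, $\partial L(\frac12)=\{\frac12\}$. Thus the tight flows are exactly the $x(z)$. They satisfy $\Gamma=0$, so Lemma 2.2 identifies $A$.

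Now let $n$ be large and finite, and let the event in (A) occur. By (2), a tight flow on $\Omega$ delivers at most $n^{-R/4}$ to $\Theta_0$ and $\Theta_1$. Its image under $\Gamma$ is therefore $O(n^{-R/4})=o(\delta_n)$. If the $g_0$-component vanishes, Lemmas 2.4 and 2.2(i) supply a tight flow on $\Phi^0$ which cancels the other components. By Lemma 2.2(ii), $A_n$ consists of the flows in $S$ that are tight at $g^\circ$. Since $\Phi^0$ does not involve $g_0$, the set of their $z$-coordinates is exactly $J_n$.

In such a flow, the argument of the top node of each chain lies in $[0,1/n)$, by (2). All inner coordinates are hence bounded by $\xi_{(1)}=O_P(1/n)$. Finally, $u_\pm\in\partial L(\frac12\pm g_2^\circ)\subseteq[\xi_{(k)},\xi_{(k+2)}]$ with $k=\lfloor n/2\rfloor$. So $u_\pm$ differ from the sample median by $O_P(1/n)$. □

**2.6 Corollary.** *Assume (A), and suppose that $\Theta_0,\Theta_1$ do not involve $g_0$. The program generated by*

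$$\Phi^0+L(|\eta|+\Omega)$$

*has a unique solution $x^*$ and quadratic growth. Let $\tau$ be the flow into $|\eta|+\Omega$. At $x^*$ we have $\tau=z=0$ and $u_\pm=\frac12$, and the inner coordinates vanish. With probability tending to one, and uniformly over $A_n$:*

*(i) the inner coordinates are $O_P(1/n)$, and $u_\pm$ equal the sample median up to $O_P(1/n)$;*

*(ii) $\tau=|\eta|+o_P(n^{-1/2})$;*

*(iii) $z=\tau$ if $\Theta_1(g^\circ)>\Theta_0(g^\circ)$, and $z=0$ if $\Theta_1(g^\circ)<\Theta_0(g^\circ)$;*

*(iv) every remaining coordinate is one of $1$, $\tau$, $\tau-z$, $\tau1_{\{\eta>0\}}$, $\tau1_{\{\eta<0\}}$.*

**Proof.** For $n=\infty$ and $g=0$, tightness now also forces $\tau=0$. There is then exactly one tight flow $x^*$, and it lies in $S$. Keeping only the gaps at the uppermost $L$-nodes in Lemma 2.2(ii), we get

$$2\big(Z(x)-Z(x^*)\big)\ge(u_+-\tfrac12)^2+(u_--\tfrac12)^2+\tau^2+\sum_v t_{v'}^2,$$

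where $v$ runs over the top nodes of the chains in $\Phi^0$. Every other nonconstant coordinate is bounded in modulus by $\tau$ or by one of these $t_{v'}$. This proves quadratic growth.

For finite $n$, a tight flow on the new summand again has $\Gamma=O(n^{-R/4})$, since $|\eta|$ contains no variable. As before, $A_n$ consists of the flows in $S$ that are tight at $g^\circ$, and (i) follows. We have $\tau\in\partial L(|\eta|+\Omega(g^\circ))$ with $0\le\Omega(g^\circ)<1/n$, so (3) gives (ii). Statements (iii) and (iv) are the tightness conditions at the two maximum nodes, since $L$ is strictly increasing on $[0,\infty)$. □

## 3 Proofs of the main theorems

Write $T(y)=\operatorname{dist}(y,\mathbb Z)$.

**3.1 Proof of Theorem 1.2.** The sampling error will serve as a random guess for a zero of $f$, and a circuit will test the guess.

*Step 1: the test.* Introduce new variables for products, so that $f=0$ becomes a finite system of equations of degree at most two in $y_1,\dots,y_k\in\mathbb N$. Homogenize it with $y_0=1$. The system then reads $q_h(y_0,\dots,y_k)=0$, where the $q_h$ are quadratic forms with integer coefficients. Let the integer $\kappa$ bound the sum of the moduli of the coefficients of each $q_h$.

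For $v=(v_0,\dots,v_{k+1})\in[0,\infty)^{k+2}$ put $\sigma=v_{k+1}$. For $\varepsilon\in\{0,1\}$, let $\Delta(v,\varepsilon)$ be the maximum of the numbers

$$\begin{aligned}
&T(v_iv_j)-\sigma^2\quad(0\le i,j\le k), &\qquad& |v_0^2-\varepsilon|-\sigma^2,\\
&\sigma v_i-\varepsilon/4\quad(0\le i\le k+1), && |q_h(v_0,\dots,v_k)|+\kappa\sigma^2-\varepsilon/2 .
\end{aligned}\tag{4}$$

This function is continuous in $v$ and has three properties.

(α) If $\sigma>0$, then $\Delta(v,0)\ge\sigma^2>0$.

(β) If $f$ is solvable, then $\Delta(\cdot,1)<0$ on a nonempty open subset of $(0,\infty)^{k+2}$. Indeed, it is negative at $(1,y_1,\dots,y_k,\sigma)$ for a solution $y$ and small $\sigma>0$.

(γ) If $f$ is not solvable, then $\Delta(\cdot,1)>0$ everywhere.

To prove (γ), suppose that $\Delta(v,1)\le0$, and let $m_{ij}$ be the integer nearest to $v_iv_j$. Then $|m_{ij}-v_iv_j|\le\sigma^2\le\frac14$ and $m_{00}=1$. Further,

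$$|m_{00}m_{ij}-m_{0i}m_{0j}|\le\sigma^2(v_0^2+v_iv_j+v_0v_i+v_0v_j)+2\sigma^4\le\tfrac6{16}.$$

Hence $m_{ij}=y_iy_j$ with $y_i=m_{0i}\in\mathbb N$ and $y_0=1$. Now $|q_h(y)|\le|q_h(v)|+\kappa\sigma^2\le\frac12$, so $q_h(y)=0$ for all $h$, and $f$ is solvable.

*Step 2: the guess.* After the two initial gates, use gates (P) to compute

$$\rho_i=\big(L(\pi_i)-\pi_i^2/2\big)^+,\qquad\pi_i=\frac{i+1}{k+2},\quad 0\le i\le k.$$

Put $\rho_{k+1}=g_1^\circ=|\eta|$ and $V_n=\sqrt n(\rho_0,\dots,\rho_{k+1})$.

The maximum defining $L(\pi_i)$ is attained at a sample quantile, which is $\pi_i+O_P(n^{-1/2})$. Between this point and $\pi_i$, the maximized function has derivative $O_P(n^{-1/2})$. Hence

$$L(\pi_i)-\pi_i^2/2=-\frac1n\sum_{j=1}^n\big[(\pi_i-\xi_j)^+-E(\pi_i-\xi)^+\big]+O_P(1/n).$$

The functions $1,\xi,(\pi_0-\xi)^+,\dots,(\pi_k-\xi)^+$ are linearly independent on $[0,1]$. Therefore $V_n$ converges in distribution to

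$$V=(G_0^+,\dots,G_k^+,|G_{k+1}|),$$

with $G$ a nondegenerate Gaussian vector. In particular $V_{k+1}>0$ almost surely, and the law of $V$ charges every nonempty open subset of $(0,\infty)^{k+2}$.

*Step 3: the circuit.* By further gates (P), compute $L(\rho_i)$ and $L(\rho_i+\rho_j)$ for $0\le i,j\le k+1$. From these outputs compute, again by (P),

$$M_{ij}=L(\rho_i+\rho_j)-L(\rho_i)-L(\rho_j),$$

which is nonnegative by convexity. By gates (D), compute $d_{ij}=\operatorname{dist}(M_{ij},\mathbb Z/n)$. This is a circuit without norm leaves. All its outputs are $O_P(n^{-1/2})$, so its run is regular with probability tending to one.

By (3), $nL(v/\sqrt n)\to v^2/2$ in probability, uniformly for bounded $v\ge0$. Thus

$$nM_{ij}=V_{n,i}V_{n,j}+o_P(1),\qquad nd_{ij}=T(V_{n,i}V_{n,j})+o_P(1).$$

In (4), replace each $T(v_iv_j)$ by the variable holding $d_{ij}$, each other product $v_iv_j$ by the variable holding $M_{ij}$, and $\varepsilon$ by $2g_2$. The maximum becomes a formula $\hat\Delta$, which satisfies

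$$n\hat\Delta(g^\circ)=\Delta(V_n,\varepsilon)+o_P(1).$$

Take $\Theta_1=g_2$ and $\Theta_0=(\hat\Delta+g_2)^+$. Then (A) holds. At the run, $\hat\Delta>0$ implies $\Theta_1<\Theta_0$. For odd $n$, $\hat\Delta<0$ implies $\Theta_1>\Theta_0$. Properties (α)–(γ) and the Portmanteau theorem now give:

(I) $P(\Theta_1<\Theta_0)\to1$ along the even $n$, and along all $n$ if $f$ is not solvable.

(II) If $f$ is solvable, there is $\delta>0$ such that $P(\Theta_1>\Theta_0,\ \sqrt n|\eta|>\delta)\ge\delta$ for all large odd $n$.

*Step 4: conclusion.* For (a), take the program of Theorem 2.5. Here $J_n=\{0\}$ if $\Theta_1<\Theta_0$, and $J_n=\{1\}$ if $\Theta_1>\Theta_0$. So (a) follows from (I) and (II).

For (b), take the program of Corollary 2.6, and adjoin $u_+-\frac12+z$ as a new first coordinate by a linear equation. This preserves uniqueness and quadratic growth. The corollary shows that $\sqrt n(x_n-x^*)$ is bounded in probability.

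Let $Y_n=\sqrt n(\text{sample median}-\frac12)$. The pair $(Y_n,\sqrt n\eta)$ is asymptotically normal, and $Y_n$ has the limit $N(0,1/4)$. Along the sequences in (I), we have $z=0$ with probability tending to one. Every coordinate of $\sqrt n(x_n-x^*)$ is then, up to $o_P(1)$, one of

$$0,\quad Y_n,\quad\sqrt n|\eta|,\quad\sqrt n\eta^+,\quad\sqrt n\eta^-,$$

and the first is $Y_n$. This proves the assertion for unsolvable $f$.

If $f$ is solvable, the first coordinate is $Y_n+\sqrt nz+o_P(1)$ with $z\ge0$. The expectation of its arctangent tends to $0$ along the even $n$. Along the odd $n$ it has a positive lower limit, by (II) and the tightness of $Y_n$. Hence there is no limit law. □

**3.2 Proof of Theorem 1.3.** The gates (Q) and (R) allow exact arithmetic. The guess can then be read off from the sample size.

*Step 1: coding of laws.* Every rational law is the uniform distribution on a list of intervals

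$$[\,b_{2i}/y_3,\ b_{2i+1}/y_3\,],\qquad 0\le i<y_4,$$

with natural numbers $b_i$ and $y_3,y_4\ge1$. By the Chinese remainder theorem (Gödel's $\beta$-function), there are $y_1,y_2\in\mathbb N$ such that $b_i$ is the remainder of $y_1$ modulo $1+(i+1)y_2$ for all $i<2y_4$.

The set $W$ of all quadruples which code a member of $\mathcal R$ in this way can be enumerated. Let $f(y_1,\dots,y_k)$ be the polynomial which the DPRM theorem gives for $W$.

*Step 2: arithmetic.* After the two initial gates, compute by (P)

$$h=\max\big(2g_2,L^3(g_1)\big).$$

We work on $E_n$. By (2), $h=1/n$ for odd $n$, and $n^{-10}\le h<1/n$ for even $n$.

A number $y$ is *stored* by a fixed rational linear combination of outputs whose value is $yh$. Rational constants and rational linear combinations of stored numbers are stored. From a stored $y$ we obtain:

- $y^+$ by (P), and hence maxima and minima;
- $y^2$ by (Q) with $a=yh$, $b=h$, and hence products;
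- $1/y$ for $y>0$ by (Q) with $a=h$, $b=yh$;
- $\sqrt y$ for $y>0$ by (R) with $a=yh$, $b=h$;
- $\operatorname{dist}(y^+h,\mathbb Z/n)/h$ by (P) and (D).

The last number always lies in $[0,y^+]$, and it equals $T(y^+)$ for odd $n$. We use it wherever $T$ appears below.

Three inputs are available.

1. The parity $\varepsilon$ is stored by $2g_2$.
2. The number $h$ is stored by the output of (Q) with $a=h$, $b=1$. Taking $s$ square roots and a reciprocal gives $N=h^{-1/d}$, where $d=2^s$ will be fixed in Step 5. We have $n^{1/d}\le N\le n^{10/d}$, and $N^d=n$ for odd $n$.
3. Gates (D) and (P) give $h-\big(h-2\operatorname{dist}(g_1,\mathbb Z/n)\big)^+$, which stores a number $U\in[0,1]$. For odd $n$ it coincides on $E_n$ with $2T(\sum_i\xi_i-n/2)$. The latter is exactly uniform on $[0,1]$, since $\sum_i\xi_i$ is uniform modulo one.

All later roots and reciprocals, except the two roots at the end of Step 4, are applied to the maximum of their argument and $1$. Thus the circuit is defined for both parities.

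*Step 3: integer parts.* Applying $y\mapsto\min(1,(Ny)^+)$ a total of $d$ times gives $\min(1,(N^dy)^+)$. For odd $n\ge5$ and $y\ge0$ we can therefore compute

$$\theta=\min\Big(1,\,n\big(\tfrac14-T(y+\tfrac14)\big)^+\Big),\qquad y'=y-T(y)-\theta\,(1-2T(y)).$$

Suppose that the fractional part $\phi$ of $y$ is at most $1-1/n$. If $\phi\le\frac12$, then $\theta=0$ and $y'=\lfloor y\rfloor$. If $\phi>\frac12$, then

$$y'-\lfloor y\rfloor=(1-\theta)(2\phi-1),$$

and $\theta=1$ for $\phi\ge\frac12+\frac1n$. In all cases $0\le y'-\lfloor y\rfloor\le2/n$, so $y'-T(y')=\lfloor y\rfloor$. The integer parts below are computed by this rule.

*Step 4: decoding and sampling.* Compute

$$m_0=\lfloor N\rfloor,\qquad m_i=\lfloor\sqrt{m_{i-1}}\rfloor,\qquad y_i=m_{i-1}-m_i^2\quad(1\le i\le k).$$

For large odd $n$ these integer parts are exact. Indeed, $(m_0+1)^d-N^d\ge1$ gives

$$m_0+1-N\ge d^{-1}(m_0+1)^{1-d}\ge1/n,$$

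and the same argument applies to the square roots. So $y=y(n)\in\mathbb N^k$ is a deterministic function of $n$.

Every $y\in\mathbb N^k$ occurs for infinitely many odd $n$. To see this, choose any large $m_k$, put $m_{i-1}=m_i^2+y_i$, and take an odd $n$ in $[m_0^d,(m_0+1)^d)$.

Next compute $\chi=\varepsilon\,(1-f(y)^2)^+$ and $I=\lfloor y_4U\rfloor$. For $i=2I$ and $i=2I+1$, compute

$$b_i=y_1-\big(1+(i+1)y_2\big)\Big\lfloor\frac{y_1}{1+(i+1)y_2}\Big\rfloor .$$

Let $\gamma_-$ and $\gamma_+$ be $\chi b_{2I}/y_3$ and $\chi b_{2I+1}/y_3$, truncated to $[0,1]$. Finally compute $\sqrt{1-\gamma_\pm^2/4}$.

*Step 5: regularity.* Only the $s$ initial roots and the $d$-fold repetitions in Step 3 make the length of the computation depend on $d$. Their intermediate results lie in $[0,1]$. Consequently, for large $n$ and both parities, all stored numbers are bounded by $N^{K}$, where $K$ depends on $f$ but not on $d$. Fix $d\ge40K$. Then they are bounded by $n^{1/4}$.

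Since $h\le1/n$, the size conditions of Definition 2.3 follow. The gates for $y^2$, $1/y$ and $\sqrt y$ have slopes

$$\frac2{1+y^2},\qquad\frac{2y^2}{1+y^2},\qquad\frac{4\sqrt y}{1+y}.$$

Reciprocals are taken only of $y\ge1/N$, and roots only of $y\ge n^{-10}$. So these slopes are at least $n^{-5}$. The gate storing $h$ has slope at least $1$. Requirement 2 of Definition 2.3 holds by inspection. Thus we have a circuit whose run is regular on $E_n$ for large $n$.

Let $\nu_n$ be the law coded by the first four coordinates of $y(n)$ if $n$ is odd and $f(y(n))=0$. Let $\nu_n=\delta_{\{0\}}$ otherwise. In the second case $\chi=0$, so $\gamma_-=\gamma_+=0$.

In the first case $\chi=1$. The integer part defining $I$ is exact outside an event of probability $1/n$. Those defining $b_i$ are then exact as well, since their denominators are smaller than $n$. In both cases the law of $[\gamma_-,\gamma_+]$ is within $o(1)$ of $\nu_n$ in total variation.

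*Step 6: output.* Define the norm leaves

$$F_\pm=\Big\|\Big(\tfrac14\gamma_\pm h+g_0,\ \tfrac12h\sqrt{1-\gamma_\pm^2/4}\Big)\Big\|,$$

where each product of $h$ with a stored number stands for the corresponding linear combination of variables. Put

$$\Theta_0=\max(F_-,F_+),\qquad\Theta_1=\max(F_-,F_+)-g_0/2 .$$

At the run, $F_\pm=h/2$ and $\partial F_\pm/\partial g_0=\gamma_\pm/2$. The two arguments of $\Omega$ are therefore equal. Moreover, $L^R$ is linear near $h/2\in(0,1/n)$, with slope $\xi_{(1)}^R>0$.

For a tight flow on $\Omega$, the $g_0$-component of $\Gamma$ is thus

$$\tfrac12\,\xi_{(1)}^R\,\big(zs_1+(1-z)s_0-z\big),$$

where $z\in[0,1]$ and $s_0,s_1\in[\gamma_-,\gamma_+]$ can be chosen freely. It can be made zero exactly if $z\in[\gamma_-,\gamma_+]$. Hence $J_n=[\gamma_-,\gamma_+]$, and (A) holds.

By Theorem 2.5, the map $z\mapsto x(z)$ identifies $[0,1]$ with $A$, and $(P_n)$ has the same cluster points as $(\nu_n)$. Each $\nu_n$ belongs to $\mathcal R\cup\{\delta_{\{0\}}\}$, and each member of this set occurs infinitely often. The cluster points therefore form its closure. □

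**3.3 Proof of Corollary 1.4.** Let $\mathcal R$ be the set of all rational laws. It is weakly dense among the laws of random closed intervals in $[0,1]$. These correspond exactly to the laws concentrated on the nonempty closed convex subsets of $A$. □

**3.4 Proof of Corollary 1.5.** For a Turing machine $M$, let $\mathcal R_M=\{\delta_{[0,1]}\}$ if $M$ halts, and $\mathcal R_M=\emptyset$ otherwise. This set is enumerated by running $M$. From $M$ we can therefore compute the program of Theorem 1.3, its rational segment $A$, and the region $D$. We can also decide whether $A\subseteq\overline D$.

If $M$ halts, then $A_n\to A$ in probability along a subsequence. A point of $A$ outside $\overline D$ would force $P(A_n\subseteq D)\to0$ along this subsequence. Hence $A\subseteq\overline D$.

If this inclusion failed for every machine that does not halt, it would decide the halting problem. So it holds for some $M$ that does not halt. For this $M$, the only cluster point of $(P_n)$ is $\delta_{\{0\}}$, and $A_n\to\{x(0)\}$ in probability. □
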